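\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\supp}{\operatorname{supp}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Mean-Split Quantization via a Linear Induction:\\
A Short Proof of the Wasserstein-1 Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the Wasserstein-1 error bound of Bilgin, Hallqvist Elias, Selby and Stanley-Marbell for the divide-and-conquer quantization of a continuous distribution on the half-line with finite mean. The hypotheses and constants are unchanged. The difficult step is to show that, for a distribution on $[a,b]$, splitting at the mean for $n$ rounds leaves an error of at most $(b-a)/2^{n+1}$. We prove this by an induction whose hypothesis is linear in the mean and carries one free weight. The inductive step uses only the mixing of couplings, linearity of expectation and the inequality $4p(1-p)\le1$.
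\end{abstract}

\section{Introduction}\label{s.intro}
A machine that computes with probability distributions has to store each of them in finite form, for instance as a short list of weighted atoms. Choosing the atoms well is the subject of quantization theory \cite{GL}. One inexpensive choice is to cut the distribution at its mean, cut each piece at its own mean, and so on, and finally to place one atom at the mean of every piece.

In probability theory this construction goes back to the martingales of Dubins \cite{Dubins} and Simons \cite{Simons}. Zhang, Ramdas and Wang \cite{ZRW} showed that its mean squared error decays exponentially when a moment of order greater than two is finite, and Zhang and Luo \cite[Appendix~A]{ZL} studied the mean squared rates further.

Bilgin, Hallqvist Elias, Selby and Stanley-Marbell \cite{BHSS} bounded the error in the Wasserstein-1 distance for continuous distributions with finite mean. Their estimate for bounded supports has since been used to control the compression error in distributional computational graphs \cite{HSS}. The only earlier proof that we know of is the original one. It expands the error over all leaves of the splitting tree, bounds each term by the square root of a product of differences of conditional means, and then contracts the resulting sum one level at a time.

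\subsection{Contributions}
This article replaces that calculation by an induction that looks at a single split. The idea is to read $b-a$ as $(m-a)+(b-m)$, where $m$ is the mean, and to give the two summands reciprocal weights $t$ and $1/t$. A split into masses $p$ and $q$ multiplies the first summand, on average, by exactly $p$, and the second by exactly $q$. Changing the weight compensates for any imbalance between $p$ and $q$.

The proof uses no result of \cite{BHSS} and needs only the definition of the Wasserstein distance. The short passage from bounded to unbounded supports follows the idea of \cite{BHSS}. Section~\ref{s.discussion} details what the two proofs share.

\subsection{Theoretical main result}
In the next two statements, $\mu^{(n)}$ is the approximation of $\mu$ after $n$ rounds of splitting at the mean (Definition~\ref{d.algorithm}).

\begin{theorem}[{\cite[Theorem~1.1]{BHSS}}]\label{t.main}
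Let $X$ have a continuous distribution $\mu$ with finite mean and support $[0,\infty)$. Put $\omega_{-1}=0$ and, for $j\ge0$, put $\omega_j=\BE[X\mid X\ge\omega_{j-1}]$ and $\Omega_j=[\omega_{j-1},\omega_j]$. Then, for every $n\ge0$,
\[
W_1(\mu,\mu^{(n)})\le
\sum_{j=0}^{n-1}\frac{(\omega_j-\omega_{j-1})\,\mu(\Omega_j)}{2^{n-j}}
+\BE\bigl[|X-\omega_n|;\,X\ge\omega_{n-1}\bigr].
\]
\end{theorem}

We also prove the version for general splitting rules, as Theorem~\ref{t.general}. The substance of Theorem~\ref{t.main} lies in the following estimate, whose case $t=1$ contains \cite[Theorem~4.2]{BHSS}.

\begin{theorem}\label{t.linear}
Let $\mu$ be a probability measure on a bounded interval $[a,b]$, $a\le b$, possibly with atoms, and let $m$ be its mean. Then, for every $n\ge0$ and every $t>0$,
\begin{equation}\label{e.linear}
2^{n+1}\,W_1(\mu,\mu^{(n)})\le t\,(m-a)+\frac{b-m}{t}.
\end{equation}
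In particular, $W_1(\mu,\mu^{(n)})\le(b-a)/2^{n+1}$.
\end{theorem}

\subsection{Outline of the article}
Sections~\ref{s.notation} and~\ref{s.algorithm} fix the notation and define the algorithm. The complete proof of the main result occupies Sections~\ref{ss.prelim}--\ref{ss.mean}. The rest of Section~\ref{s.analysis} treats the median rule, sharpness and polynomial tails, and is not needed for that proof. Section~\ref{s.discussion} compares the argument with the original one.

\section{Notation, definitions and prerequisites}\label{s.notation}
Let $\CM_1$ be the set of probability measures on $\BR$ with finite mean. A measure is \emph{continuous} if it has no atoms. We write $\delta_x$ for the unit mass at $x$, $x^+$ for $\max(x,0)$, and $\BE[Y;A]$ for $\BE[Y\mathbf 1_A]$. The letter $X$ always denotes a random variable with law $\mu$. The Wasserstein-1 distance between $\mu,\nu\in\CM_1$ is
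\[
W_1(\mu,\nu)=\inf\BE|X-Y|,
\]
with the infimum taken over all couplings $(X,Y)$ of $\mu$ and $\nu$.

\section{The quantization algorithm}\label{s.algorithm}
A \emph{split function} is a map $f:\CM_1\to\BR$ such that $\inf\supp\mu\le f(\mu)\le\sup\supp\mu$. The mean and the (smallest) median are examples. The definition in \cite{BHSS} also asks that $f$ be continuous, which we do not need.

\begin{definition}[{\cite[Definition~3.2]{BHSS}}]\label{d.algorithm}
Given $f$ and $\mu\in\CM_1$, let $p$ and $q$ be the probabilities of the events $\{X\le f(\mu)\}$ and $\{X>f(\mu)\}$, and let $\mu_-$ and $\mu_+$ be the laws of $X$ conditioned on these events. Set
\[
\mu^{(0)}=\delta_{f(\mu)},\qquad
\mu^{(n)}=p\,(\mu_-)^{(n-1)}+q\,(\mu_+)^{(n-1)}\quad(n\ge1).
\]
\end{definition}
Here and below, a term whose weight is zero is omitted. We abbreviate the error by
\[
e_n(\mu)=W_1(\mu,\mu^{(n)}).
\]

\section{Analysis of the algorithm}\label{s.analysis}

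\subsection{Preliminary results}\label{ss.prelim}
There is only one coupling of $\mu$ with a point mass, so $e_0(\mu)=\BE|X-f(\mu)|$. For $n\ge1$, take any coupling of $\mu_-$ with $(\mu_-)^{(n-1)}$ and any coupling of $\mu_+$ with $(\mu_+)^{(n-1)}$. Their mixture with weights $p$ and $q$ couples $\mu$ with $\mu^{(n)}$. Hence
\begin{equation}\label{e.mix}
e_n(\mu)\le p\,e_{n-1}(\mu_-)+q\,e_{n-1}(\mu_+).
\end{equation}

\subsection{An upper bound for general split functions}\label{ss.general}
\begin{theorem}[{\cite[Theorem~4.1]{BHSS}}]\label{t.general}
Let $f$ be a split function and $c>0$ a constant such that
\begin{equation}\label{e.hyp}
e_k(\nu)\le c\,\frac{b-a}{2^k}
\end{equation}
for all $k\ge0$ and all continuous probability measures $\nu$ on a bounded interval $[a,b]$. Let $\mu\in\CM_1$ be continuous with support $[0,\infty)$. Starting from $\omega_{-1}=0$, let $\mu_j$ be the law of $X$ given $X>\omega_{j-1}$, and put $\omega_j=f(\mu_j)$ and $\Omega_j=[\omega_{j-1},\omega_j]$ for $j\ge0$. Then, for every $n\ge0$,
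\[
e_n(\mu)\le
c\sum_{j=0}^{n-1}\frac{(\omega_j-\omega_{j-1})\,\mu(\Omega_j)}{2^{n-j-1}}
+\BE\bigl[|X-\omega_n|;\,X\ge\omega_{n-1}\bigr].
\]
\end{theorem}

\begin{proof}
For $0\le j\le n$ put $r_j=\mu[\omega_{j-1},\infty)\,e_{n-j}(\mu_j)$. The left part of $\mu_j$ is $\mu$ conditioned on $\Omega_j$, and its right part is $\mu_{j+1}$. Thus \eqref{e.mix} and \eqref{e.hyp} give
\[
r_j\le c\,\frac{(\omega_j-\omega_{j-1})\,\mu(\Omega_j)}{2^{n-j-1}}+r_{j+1}
\qquad(0\le j<n).
\]
Sum over $j$, noting that $r_0=e_n(\mu)$ and $r_n=\BE[|X-\omega_n|;\,X\ge\omega_{n-1}]$.
\end{proof}

\subsection{The mean-split function}\label{ss.mean}
\begin{proof}[Proof of Theorem~\ref{t.linear}]
We use induction on $n$, simultaneously for all $\mu$, $[a,b]$ and $t$. Let $[L,R]$ be the piece into which $X$ falls:
\[
[L,R]=
\begin{cases}
[a,m]&\text{if }X\le m\quad(\text{probability }p>0),\\
[m,b]&\text{if }X>m\quad(\text{probability }q=1-p).
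\end{cases}
\]
Since $\BE X=m$, $\BE L=pa+qm$ and $\BE R=pm+qb$, we have
\begin{equation}\label{e.gaps}
\BE[X-L]=p\,(m-a),\qquad \BE[R-X]=q\,(b-m).
\end{equation}
Put $s=t/(2p)$ and $Z=s\,(X-L)+(R-X)/s$. By \eqref{e.gaps} and $4pq\le1$,
\[
2\,\BE Z=t\,(m-a)+4pq\,\frac{b-m}{t}\le t\,(m-a)+\frac{b-m}{t}.
\]
It therefore suffices to show that $2^ne_n(\mu)\le\BE Z$.

Let $n=0$. On either piece, $Z\ge s\,(X-m)^++(m-X)^+/s$. As $m$ is the mean, both positive parts have expectation $\frac12\BE|X-m|=\frac12e_0(\mu)$. Hence $\BE Z\ge\frac12(s+1/s)\,e_0(\mu)\ge e_0(\mu)$.

Let $n\ge1$. The induction hypothesis with weight $s$, for $\mu_-$ on $[a,m]$ and for $\mu_+$ on $[m,b]$, says precisely that
\[
2^ne_{n-1}(\mu_-)\le\BE[Z\mid X\le m],\qquad
2^ne_{n-1}(\mu_+)\le\BE[Z\mid X>m].
\]
Averaging with weights $p$ and $q$ and using \eqref{e.mix} gives $2^ne_n(\mu)\le\BE Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
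By Theorem~\ref{t.linear} with $t=1$, the mean satisfies \eqref{e.hyp} with $c=1/2$. Apply Theorem~\ref{t.general}.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{t.general} depends on neither the endpoint nor the direction of the half-line. If a continuous $\mu\in\CM_1$ has support $\BR$, it therefore applies to $\mu_+$ and, with left and right exchanged, to $\mu_-$, starting in both cases from $\omega_{-1}=f(\mu)$. Inequality \eqref{e.mix} combines the two bounds into one for $\mu$.
\end{remark}

\subsection{Examples}\label{ss.examples}
\begin{example}[The median]
The median also satisfies \eqref{e.hyp} with $c=1/2$; the value stated in \cite[Theorem~4.3]{BHSS} is $c=1$. Indeed, if $\mu$ is continuous on $[a,b]$ with median $m$, then $p=q=1/2$ and
\[
2^ne_n(\mu)\le\tfrac12(m-a)+\tfrac12(b-m)=\tfrac12(b-a).
\]
For $n=0$ this holds because $|X-m|$ is at most the length of the piece containing $X$. For $n\ge1$ it follows from \eqref{e.mix} by induction.
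\end{example}

\begin{example}[Sharpness for the mean]
Fix $n\ge0$, $h=2^{-n}$ and $0<\epsilon<h/2$. Let $\mu$ be uniform on the set of points of $[0,1]$ within distance $\epsilon$ of $h\BZ$. On each dyadic subinterval of $[0,1]$ of length at least $h$, this measure is symmetric about the midpoint. The atoms of $\mu^{(n)}$ are thus the midpoints of the dyadic intervals of length $h$, and they lie at distance $h/2-\epsilon$ from $\supp\mu$. Hence $e_n(\mu)\ge2^{-n-1}-\epsilon$, and the constant in the bound $(b-a)/2^{n+1}$ is best possible for every $n$.
\end{example}

\subsection{Rates for polynomial tails}\label{ss.tails}
For completeness we derive the consequence of the main result that is drawn in \cite[Theorem~1.2]{BHSS}. The deduction is essentially the one given there.

\begin{corollary}\label{c.tails}
In the setting of Theorem~\ref{t.main}, suppose that $x^\alpha\mu[x,\infty)\to\kappa\in(0,\infty)$ as $x\to\infty$, where $\alpha>1$. Put $\rho=(1-1/\alpha)^{\alpha-1}$. Then
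\[
\rho\le\liminf_{n\to\infty}e_n(\mu)^{1/n}\le\limsup_{n\to\infty}e_n(\mu)^{1/n}\le\max(\rho,1/2).
\]
If $\rho\ge1/2$ or $\mu$ has a density, then $e_n(\mu)^{1/n}\to\max(\rho,1/2)$.
\end{corollary}

\begin{proof}
The function $D(x)=\BE(X-x)^+=\int_x^\infty\mu[y,\infty)\,\mathrm dy$ is positive, decreasing and asymptotic to $\kappa x^{1-\alpha}/(\alpha-1)$. Moreover,
\[
\omega_j-\omega_{j-1}=\frac{D(\omega_{j-1})}{\mu[\omega_{j-1},\infty)}\ge D(\omega_{j-1}).
\]
It follows in turn that $\omega_j\to\infty$, that $\omega_j/\omega_{j-1}\to\alpha/(\alpha-1)$, and that $D(\omega_j)^{1/j}\to\rho$. The first assertion now follows from
\[
D(\omega_n)\le e_n(\mu)\le\sum_{j=0}^{n-1}2^{j-n}D(\omega_{j-1})+2D(\omega_n).
\]
The left inequality holds because no atom of $\mu^{(n)}$ exceeds $\omega_n$. The right one comes from Theorem~\ref{t.main}, whose last term equals $2D(\omega_n)$ because $\omega_n$ is the mean of $X$ given $X\ge\omega_{n-1}$.

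If $\mu$ has a density, choose $\delta>0$ so that every Borel set of Lebesgue measure at most $2\delta$ has $\mu$-mass at most $1/2$. Since $\mu^{(n)}$ has at most $2^n$ atoms, at least half of the mass of $\mu$ lies at distance at least $\delta2^{-n}$ from all of them. Thus $e_n(\mu)\ge\delta2^{-n-1}$.
\end{proof}

\begin{remark}
The statement of \cite[Theorem~1.2]{BHSS} does not mention a density. However, the lower bound of order $2^{-n}$ available in that article is Zador's theorem, which is quoted there for measures with a density. We claim the limit for $\rho<1/2$ only in that case. Theorems~\ref{t.main}, \ref{t.linear} and~\ref{t.general} need no density.
\end{remark}

\section{Discussion and summary}\label{s.discussion}
The main bound of \cite{BHSS} has been reduced to the mixing inequality \eqref{e.mix}, the identities \eqref{e.gaps} and the change of weight $t\mapsto t/(2p)$.

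\subsection{Comments on the steps that are avoided}
The proof in \cite{BHSS} describes $\mu^{(n)}$ by strings of signs (Lemma~3.1 there) and derives an exact cell-by-cell formula for the error from distribution functions and Fubini's theorem (Lemma~4.3 and Corollary~4.1). It then expresses the error of each cell through the means of its children (Lemma~4.2). Its central step (Lemma~4.4, which rests on Lemma~4.1) compares sums of square roots involving three generations of conditional means. That comparison must then be iterated, with ever more distant descendants entering at each level.

None of these steps occurs here, for two reasons. First, we measure the distance from a mean to the endpoints of its own interval, so the statement has the same form at every depth. Second, the right-hand side of \eqref{e.linear} is affine in the mean. When the bounds for the two children are averaged, their means disappear by the law of total expectation, and they never have to be computed or estimated. The remaining inequality, $4pq\le1$, does not involve any positions.

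\subsection{Comments on the ideas that are borrowed}
Following the rightmost branch of the tree in Theorem~\ref{t.general} is the idea of \cite{BHSS}, and so is the use of $pq\le1/4$ to gain a factor $1/2$ per level. Minimizing \eqref{e.linear} over $t$ gives
\[
e_n(\mu)\le2^{-n}\sqrt{(m-a)(b-m)},
\]
which can also be read off from the end of the proof of \cite[Theorem~4.2]{BHSS}. Writing a geometric mean as an infimum of weighted sums is a standard device, as is strengthening a statement in order to prove it by induction. The contribution of this article is the observation that, because of \eqref{e.gaps}, the linear family \eqref{e.linear} reproduces itself under a single split.

\end{document}
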